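\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}}
\newcommand{\bg}{\bs{g}}
\newcommand{\bA}{\bs{A}}
\newcommand{\bD}{\bs{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{Sharp Sample Complexity of $\ell^1$-TV Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\ell^1$-TV model combines the $\ell^1$ and total variation (TV) penalties to recover
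signals of length $n$ with $s_r$ nonzero entries and $s_g$ jumps. In this work, we determine
how many Gaussian measurements it needs in the worst case over such signals. Our bound holds
for all regularization parameters. It is optimal up to a universal factor for $s_g\ge2$, and
asymptotically exact as $s_g\to\infty$. With the best parameters, the sampling number has order
$\sqrt{s_rs_g}\log(en/s_r)$, which can be polynomially smaller than that of either penalty alone.
For $1\ll s_g\ll s_r\ll n$, both fixed-signal and uniform recovery have a sharp threshold at
$\sqrt{s_rs_g}\log(n/s_r)$. These results replace a bound of Liu, Wang and Jin, which we show to be
far from tight for some parameters and invalid for others.
\end{abstract}

\section{Introduction}\label{sec:intro}

Compressed sensing \cite{CRT,Donoho} uses the structure of a signal $\bx^*\in\R^n$ to recover it
from $m\ll n$ measurements
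\begin{equation}\label{eq:meas}
\by=\bA\bx^*+\bs e,\qquad \bA\in\R^{m\times n},\quad \|\bs e\|_2\le\epsilon .
\end{equation}
This work concerns signals with two structures at once: at most $s_r$ entries are nonzero, and
at most $s_g$ of the differences $[\bD\bx^*]_i=x^*_{i+1}-x^*_i$, $1\le i<n$, are nonzero. The
entries of $\bA$ are independent standard Gaussian variables.

Each structure has its own convex penalty. Minimizing $\|\bx\|_1$ takes about $2s_r\log(n/s_r)$
measurements when $s_r\ll n$ \cite{ALMT,Tropp}. For $\|\bx\|_{\TV}=\|\bD\bx\|_1$, Cai and Xu
\cite{CaiXu} showed that the worst case takes $\sqrt{ns_g}$ measurements, up to a logarithmic factor.
The sum of the two penalties, introduced by Tibshirani et al. \cite{Tib}, leads to the model
\begin{equation}\label{eq:model}
(\ell^1\text{-TV}):\qquad
\min_{\bx\in\R^n}\ g(\bx):=\lambda_1\|\bx\|_1+\lambda_2\|\bx\|_{\TV},
\quad\text{s.t.}\quad\|\bA\bx-\by\|_2\le\epsilon,
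\end{equation}
where $\lambda_1,\lambda_2\ge0$ are not both zero. Its sampling number is governed by the statistical
dimension $\delta(\mathcal D(g,\bx^*))$ of the descent cone \cite{ALMT}.

Liu, Wang and Jin \cite{LWJ} studied how this quantity depends on $s_r$ and $s_g$. Their main theorem
\cite[Theorem 3.1]{LWJ} states the upper bound
\begin{equation}\label{eq:Phi}
\Phi(s_r,s_g)=n-\frac6\pi\,
\frac{[\lambda_1(n-s_r)+\sqrt2\lambda_2(n-1-s_g)]^2}
{3n\lambda_1^2+4(2n+s_g-4)\lambda_2^2+12\lambda_1\lambda_2\min\{s_r,s_g\}} .
\end{equation}
This does not settle the question. For $s_r=o(n)$ and large $n$, the value of $\Phi$ is about $0.45n$ if
$\lambda_1/\lambda_2=0.1$, and it is negative if $\lambda_1=\lambda_2$; see Remark \ref{rem:Phi}. Nor is it
clear in advance that two penalties can beat the better one by more than a constant factor. For
sparse and low-rank matrices, for instance, they cannot \cite{Oymak}.

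Our contributions are the following.
\begin{itemize}
\item We find the asymptotically best possible bound on the statistical dimension in terms of
$n,s_r,s_g,\lambda_1,\lambda_2$, together with one signal that attains it for all parameters
(Theorem \ref{thm:main}). We also give its order in closed form (Theorem \ref{thm:order}).
\item We select the parameters optimally. The resulting sampling number has order
$\sqrt{s_rs_g}\log(en/s_r)$. For $s_g\to\infty$, we compute its leading constant whenever
$s_g\ll s_r$ or $s_r\ll n$ (Theorems \ref{thm:tuned} and \ref{thm:sparse}).
\item We prove robust recovery guarantees, both for a fixed signal and uniformly over the class.
The converse holds even if the parameters are chosen with knowledge of $\bA$ and $\bx^*$
(Theorem \ref{thm:rec} and Corollary \ref{cor:threshold}).
\end{itemize}

We next relate these results to earlier work. Besides \cite{LWJ}, which extends the TV bound of
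Daei et al. \cite{Daei}, the model \eqref{eq:model} is covered by the general $\ell^1$-analysis bound of Genzel et
al. \cite{GKM}. These bounds test one explicit subgradient and are not shown to be sharp for
\eqref{eq:model}. Wang et al. \cite{Wang} analyze the penalized model when $m$ is at least of order
$(s_r+s_g)\log n$, whereas our sampling number can be far below $s_r$. For TV alone, the phase
transition with $s_g$ proportional to $n$ is expressed through a denoising risk in \cite{DJM,Zhang}.
Signals with nearly equidistant jumps need only $O(s_g\log^2n)$ measurements \cite{GMS}; we assume no
separation of the jumps.

The proofs use several known ideas. The splitting of the risk over constant blocks appears in \cite{DJM},
the level set description of TV denoising in \cite{CD}, and dynamic programming for the fused lasso in
\cite{Johnson}. They lead us to the loss rate of a random walk with two barriers, whose continuous-time version is
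studied in \cite{AP}. For Brownian motion, the analogous rate was computed by {\L}ochowski and
Mi{\l}o\'s \cite{LM} and applied to taut strings by Lifshits and Podchishchailov \cite{LP}. The key
steps here are a comparison of all block lengths and boundary conditions, which identifies the
hardest signal, and two-sided estimates of the discrete loss rate that are uniform in both parameters.

Section \ref{sec:pre} collects notation and known lemmas. Section \ref{sec:rec} states the recovery
guarantees, and Section \ref{sec:par} treats parameter selection. Section \ref{sec:proofs} contains the
proofs, and Section \ref{sec:con} discusses what remains open.

\section{Preliminaries}\label{sec:pre}

We write $[n]=\{1,\dots,n\}$ and $[c]_+=\max\{c,0\}$. The vector $\bs e_i$ is the $i$-th coordinate vector, and
$\bs1_{\mathbb S}$ is the indicator vector of a set $\mathbb S$. The symbol $\bg$ denotes a standard Gaussian vector of the
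appropriate length, $Z$ a standard Gaussian variable, and $\varphi$ its density. Logarithms are natural. The
relations $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

The integers $s_r,s_g$ satisfy $1\le s_r\le n$ and $0\le s_g\le\min\{2s_r,n-1\}$, as do the sparsity levels
of every nonzero signal. We set
\[
\mathbb X=\{\bx\in\R^n:\|\bx\|_0\le s_r,\ \|\bD\bx\|_0\le s_g\},
\]
and abbreviate
\[
s=s_r,\qquad k=s_g+1,\qquad p=\min\{s,k\},\qquad q=k-p .
\]
Thus $k\le\min\{n,3s\}$ and $p\ge k/3$. A \emph{block} of $\bx$ is a maximal interval on which $\bx$ is constant,
and a \emph{singleton} is a block of length one. A signal in $\mathbb X$ has at most $k$ blocks, of which at most $p$ are
nonzero.

\begin{definition}[\cite{ALMT}]
The descent cone of a convex function $g$ at $\bx$ is
$\mathcal D(g,\bx)=\bigcup_{t>0}\{\bs u:g(\bx+t\bs u)\le g(\bx)\}$. The statistical dimension of a closed convex
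cone $\mathbb K$ with polar $\mathbb K^\circ$ is $\delta(\mathbb K)=\E\dist^2(\bg,\mathbb K^\circ)$.
\end{definition}

For $a,b\ge0$, let $\mathbb B_{\bx}(a,b)=a\,\partial\|\cdot\|_1(\bx)+b\,\partial\|\cdot\|_{\TV}(\bx)$. Since $g$ is
polyhedral, $\mathcal D(g,\bx)$ is closed and its polar is the cone generated by $\partial g(\bx)$. Hence
\begin{equation}\label{eq:delta}
\delta(\mathcal D(g,\bx))=\E\inf_{t\ge0}\dist^2\big(\bg,\mathbb B_{\bx}(t\lambda_1,t\lambda_2)\big).
\end{equation}

\begin{lemma}\label{lem:cone}
Let $\mathbb K\subset\R^n$ be a closed convex cone and $\delta=\delta(\mathbb K)$.
\begin{itemize}
\item[\rm(a)] {\rm(\cite[Proposition 3.3]{Tropp} and \cite[Proposition 10.2]{ALMT})} For $t>0$, with probability at least
$1-e^{-t^2/2}$, we have $\|\bA\bs u\|_2\ge(\sqrt{m-1}-\sqrt\delta-t)\|\bs u\|_2$ for all $\bs u\in\mathbb K$.
\item[\rm(b)] {\rm(\cite[Theorems 6.1 and 7.1]{ALMT})} If $\gamma>0$ and $m\le\delta-\gamma$, then
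$\mathbb K\cap\ker\bA=\{\bs0\}$ with probability at most $4\exp(-\gamma^2/(8\delta+8\gamma))$.
\end{itemize}
\end{lemma}

Let $\mathcal S_a$ and $\mathcal T_b$ be the proximal mappings of $a\|\cdot\|_1$ and $b\|\cdot\|_{\TV}$. The first is
soft thresholding at level $a$. The second is the identity on vectors of length one.

\begin{lemma}[{\cite[Theorem 1]{LYY}}]\label{lem:prox}
The proximal mapping of $a\|\cdot\|_1+b\|\cdot\|_{\TV}$ is $\mathcal S_a\circ\mathcal T_b$.
\end{lemma}

Our bound is expressed through a scalar Markov chain. For $b\ge0$ and $h\in\R$, consider
\begin{equation}\label{eq:chain}
Y_i=X_{i-1}+g_i-h,\qquad X_i=\max\{-b,\min\{b,Y_i\}\},\qquad X_0\in[-b,b],
\end{equation}
with independent standard Gaussian $g_i$. From every state, the chain $(X_i)$ moves to $-b$ with probability
at least $\Pr(Z\le h-2b)>0$. By Doeblin's theorem, it has a unique stationary law and converges to it in
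total variation from every starting point.

\begin{definition}\label{def:rho}
Let $X$ have this stationary law and be independent of $Z$. For $a,b\ge0$, define
\[
\omega(h,b)=\E[X+Z-h-b]_+,\qquad \rho(a,b)=4\int_a^\infty\omega(h,b)\,dh,\qquad
\zeta(a,b)=\E\big[\mathcal S_a(Z+2b)^2\big].
\]
\end{definition}

Lemma \ref{lem:block} below shows that $\rho(a,b)\le1$, and that $\rho(a,b)$ is the limiting risk per coordinate of
$\mathcal S_a\circ\mathcal T_b$ on pure noise.

\section{Sharp recovery guarantee for $\ell^1$-TV regularization}\label{sec:rec}

We first determine the largest statistical dimension over $\mathbb X$, and then turn it into statements on
recovery. Define
\begin{equation}\label{eq:J}
J(a,b)=p\,[1+(a+2b)^2]+(s-p)\,[a^2+\rho(0,b)]+q\,\zeta(a,b)+(n-s-q)\,\rho(a,b),
\end{equation}
and
\begin{equation}\label{eq:Psi}
\Psi=\Psi(\lambda_1,\lambda_2)=\inf_{t\ge0}J(t\lambda_1,t\lambda_2),\qquad
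\Psi_*=\inf_{a,b\ge0}J(a,b),\qquad \eta_k=1-\frac{11}{4k}.
\end{equation}
Thus $\Psi_*$ is the infimum of $\Psi$ over the parameters. The next result is proved in Section \ref{pf:main}.

\begin{theorem}\label{thm:main}
For all $\lambda_1,\lambda_2$ and all $\bx\in\mathbb X$,
\begin{equation}\label{eq:upper}
\delta(\mathcal D(g,\bx))\le\Psi .
\end{equation}
If $s_g\ge2$, there is a signal $\bx^\sharp\in\{0,\pm1\}^n$ with exactly $s_r$ nonzero entries and exactly $s_g$
jumps such that, for all $\lambda_1,\lambda_2$,
\begin{equation}\label{eq:lower}
\sqrt{\delta(\mathcal D(g,\bx^\sharp))}\ge\sqrt{\eta_k\Psi}-15 .
\end{equation}
In particular, $\max_{\bx\in\mathbb X}\delta(\mathcal D(g,\bx))=(1+O(s_g^{-1/2}))\Psi$, uniformly in
$n,s_r,\lambda_1,\lambda_2$.
\end{theorem}

For $\lambda_2=0$, $\Psi$ is the classical expression for $\ell^1$ minimization \cite{ALMT}.

\begin{remark}\label{rem:Phi}
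The bound \eqref{eq:Phi} cannot hold as stated. For $n=1000$, $s_r=1$, $s_g=2$ and $\lambda_1=\lambda_2$, it
gives $\Phi\approx-7.2$. The cause is \cite[Lemma 6.2]{LWJ}, which assigns the value $0$ to
\[
\E[(\sign g_2-\sign g_1)\sign(g_2-g_1)]=2\Pr(\sign g_1\ne\sign g_2)=1 .
\]
With this term restored and $s_r=o(n)$, the argument of \cite{LWJ} yields
\[
n\Big(1-\frac2\pi\,\frac{(\lambda_1+\sqrt2\lambda_2)^2}{\lambda_1^2+2\lambda_1\lambda_2+\frac83\lambda_2^2}+o(1)\Big),
\]
which exceeds $0.29n$ for all parameters and large $n$. In the same regime, the next theorem gives
$\Psi=o(n)$ for all parameters. We use no result of \cite{LWJ}.
\end{remark}

The order of $\Psi$ has a simple form; see Section \ref{pf:order} for the proof.

\begin{theorem}\label{thm:order}
Let $s_g\ge2$, $\theta=\lambda_1/(\lambda_1+\lambda_2)$ and $N=k+\theta^2s$. Then
\begin{equation}\label{eq:order}
\delta(\mathcal D(g,\bx^\sharp))\asymp\max_{\bx\in\mathbb X}\delta(\mathcal D(g,\bx))\asymp\Psi
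\asymp\frac N\theta\log\Big(1+\theta\sqrt{\frac nN}\Big),
\end{equation}
where the last expression means $\sqrt{nN}$ if $\theta=0$. Moreover,
\begin{equation}\label{eq:optorder}
\Psi_*\asymp\sqrt{s_rs_g}\,\log(en/s_r),
\end{equation}
and this order is attained at $\theta=\min\{1,\sqrt{k/s}\}$.
\end{theorem}

\begin{remark}
Taking $\theta=1$ and $\theta=0$ shows that the same signal $\bx^\sharp$ costs order $s_r\log(en/s_r)$ under the
$\ell^1$ penalty and order $\sqrt{ns_g}$ under the TV penalty. For example, let $s_g$ be fixed and
$s_r\asymp\sqrt n$. The single penalties need order $\sqrt n\log n$ and $\sqrt n$ measurements, while
their combination needs only order $n^{1/4}\log n$.
\end{remark}

We can now state the recovery guarantee and its converse. The proof is in Section \ref{pf:rec}.

\begin{theorem}\label{thm:rec}
Let $t>0$, and let $\hat\bx$ denote any solution of \eqref{eq:model} with data \eqref{eq:meas}.
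\begin{itemize}
\item[\rm(a)] Fix $\bx^*\in\mathbb X$. If $\Delta:=\sqrt{m-1}-\sqrt\Psi-t>0$, then
$\|\hat\bx-\bx^*\|_2\le2\epsilon/\Delta$ with probability at least $1-e^{-t^2/2}$.
\item[\rm(b)] If $\Delta':=\Delta-\sqrt{2k\log(6en/k)}>0$, then with probability at least $1-e^{-t^2/2}$, the bound
$\|\hat\bx-\bx^*\|_2\le2\epsilon/\Delta'$ holds for all $\bx^*\in\mathbb X$ and all $\|\bs e\|_2\le\epsilon$ simultaneously.
\item[\rm(c)] Let $s_g\ge2$, $\epsilon=0$ and $\bx^*=\bx^\sharp$. If $\sqrt m\le\sqrt{\eta_k\Psi}-15-t$, then with probability at
least $1-4e^{-t^2/16}$, the signal $\bx^\sharp$ is not the unique solution of \eqref{eq:model}.
\item[\rm(d)] Let $s_g\ge2$. If $\sqrt m\le\sqrt{\eta_k\Psi_*}-28-t$, then with probability at least $1-4e^{-t^2/16}$, there
is $\bx'\ne\bx^\sharp$ with
\[
\bA\bx'=\bA\bx^\sharp,\qquad\|\bx'\|_1\le\|\bx^\sharp\|_1,\qquad\|\bx'\|_{\TV}\le\|\bx^\sharp\|_{\TV}.
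\]
\end{itemize}
\end{theorem}

\begin{remark}
Since $k\le3s$, we have $k\log(6en/k)=k\log(n/s)+k\log(6es/k)\lesssim\sqrt{sk}\log(en/s)$. By
\eqref{eq:optorder}, for $s_g\ge2$ uniform recovery therefore costs at most a constant factor more than (a), for all
parameters. On the event in (d), every penalty that is a nondecreasing function of $\|\bx\|_1$ and $\|\bx\|_{\TV}$
fails to single out $\bx^\sharp$. This includes the optimally weighted maximum of \cite{Oymak,KSJ}.
\end{remark}

\section{Parameter selection for the $\ell^1$-TV model}\label{sec:par}

We now give explicit parameters and leading constants. Let
\[
P(y)=\int_y^\infty\frac{v\,dv}{e^v-1},\qquad L=\log\Big(\frac{2n}s-1\Big),\qquad
M=sL^2+\frac{2\pi^2}3s+4(n-s)P(L).
\]
The next theorem and its corollary are proved in Section \ref{pf:tuned}.

\begin{theorem}\label{thm:tuned}
If
\begin{equation}\label{eq:weights}
\lambda_1/\lambda_2=2L\sqrt{k/M},
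\end{equation}
then every $\bx\in\mathbb X$ satisfies
\begin{equation}\label{eq:explicit}
\delta(\mathcal D(g,\bx))\le\Psi\le\sqrt{kM}+k(L+1)\le\sqrt{sk}\,(L+3)+k(L+1).
\end{equation}
As $k/s\to0$, both this $\Psi$ and $\Psi_*$ equal $(1+o(1))\sqrt{kM}$, uniformly in $n\ge s$.
\end{theorem}

\begin{corollary}\label{cor:threshold}
Let $s_g\to\infty$, $s_g/s_r\to0$ and $\epsilon=0$, and fix $\gamma\in(0,1)$. The following statements hold with
probability tending to one.
\begin{itemize}
\item[\rm(a)] If $m\ge(1+\gamma)\sqrt{kM}$, then \eqref{eq:model} with \eqref{eq:weights} recovers all signals in
$\mathbb X$.
\item[\rm(b)] If $m\le(1-\gamma)\sqrt{kM}$, then no choice of parameters recovers $\bx^\sharp$ as the unique
solution.
\end{itemize}
If also $s_r/n\to0$, then $\sqrt{kM}\sim\sqrt{s_rs_g}\log(n/s_r)$, and \eqref{eq:weights} becomes
$\lambda_1/\lambda_2\sim2\sqrt{s_g/s_r}$.
\end{corollary}

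\begin{remark}
Table \ref{tab} compares the last bound in \eqref{eq:explicit} with the two benchmarks used in \cite{LWJ}, namely
$\Phi_{\ell^1}=2s_r\log(n/s_r)+2s_r$ \cite{Tropp} and
$\Phi_{\TV}=n-3(n-s_g-1)^2/(\pi(2n+s_g-4))$ \cite{Daei}.
\end{remark}

\begin{table}[ht]
\centering
\caption{Upper bounds on the statistical dimension for $n=10^6$.}\label{tab}
\begin{tabular}{lccc}
\toprule
$(s_r,s_g)$&$(10^3,9)$&$(10^4,99)$&$(10^5,99)$\\
\midrule
$\Phi_{\ell^1}$&$15816$&$112104$&$660518$\\
$\Phi_{\TV}$&$5.2\times10^5$&$5.2\times10^5$&$5.2\times10^5$\\
\eqref{eq:explicit}&$1147$&$8923$&$19193$\\
\bottomrule
\end{tabular}
\end{table}

When $s_g$ is comparable to $s_r$, or the parameters are fixed, the leading constant depends on the fact that block lengths
are integers. Put
\begin{gather*}
Q(a,b)=p(a+2b)^2+(s-p)a^2+q[2b-a]_+^2,\qquad
\mu_j(a,b)=\frac{ja+2b}{\sqrt j},\qquad \mu=\inf_{j=1,2,\dots}\mu_j,\\
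\kappa(r)=\inf\{\alpha^2+4r\beta(\alpha+\beta):\ \alpha,\beta\ge0,\ \mu(\alpha,\beta)\ge1\},\qquad 0<r\le1 .
\end{gather*}
The proof of the following result is in Section \ref{pf:sparse}.

\begin{theorem}\label{thm:sparse}
As $n/s\to\infty$, the following statements hold uniformly in $s_g$.
\begin{itemize}
\item[\rm(a)] For fixed $\lambda_1>0$ and $\lambda_2\ge0$, we have
$\Psi=(2+o(1))\,Q(\lambda_1,\lambda_2)\,\mu(\lambda_1,\lambda_2)^{-2}\log(n/s)$.
\item[\rm(b)] We have $\Psi_*=(2+o(1))\,\kappa(p/s)\,s\log(n/s)$.
\end{itemize}
Moreover, $0.97(\sqrt r+r)\le2\kappa(r)\le\sqrt r+r$, with equality on the right if $r^{-1/2}$ is an integer.
\end{theorem}

\begin{remark}
For $1\ll s_g\le s_r\ll n$, the optimally tuned threshold is thus asymptotically within $3\%$ of
$(\sqrt{s_rs_g}+s_g)\log(n/s_r)$. The TV term lowers the $\ell^1$ threshold $2s_r\log(n/s_r)$ at first order
if $s_g/s_r$ has a limit below one. It gives no first-order gain in the worst case if $s_g\ge s_r$, since $\kappa(1)=1$.
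\end{remark}

\section{Technical proofs}\label{sec:proofs}

Throughout this section, let
\[
V=V(a,b)=\zeta(a,b)-\rho(a,b),\qquad U=V(0,b)+4ab=1+4ab+4b^2-\rho(0,b).
\]
Then \eqref{eq:J} can be written as
\begin{equation}\label{eq:J2}
J(a,b)=s[a^2+\rho(0,b)]+(n-s)\rho(a,b)+pU+qV .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

We split the squared distance to $\mathbb B_{\bx}(a,b)$ over the blocks of $\bx$. Each block costs a term linear in its
length, plus a surplus that is largest for singletons. This gives \eqref{eq:upper} and shows how to build
$\bx^\sharp$. We need three lemmas. The first is standard (cf. \cite{CD}).

\begin{lemma}\label{lem:level}
Let $\by\in\R^\ell$, $\bs\xi=\mathcal T_b(\by)$ and $h\in\R$. Then $\sum_i\xi_i=\sum_iy_i$, and
\[
\sum_{i=1}^\ell[\xi_i-h]_+=\max_{\mathbb S\subset[\ell]}
\Big\{\sum_{i\in\mathbb S}(y_i-h)-b\|\bD\bs1_{\mathbb S}\|_1\Big\}.
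\]
\end{lemma}

\begin{proof}
By optimality, $\by-\bs\xi=b\bD^\top\bs w$ with $\bs w\in\partial\|\cdot\|_1(\bD\bs\xi)$. Summing the entries gives the
first claim. For every $\mathbb S$,
\[
\sum_i[\xi_i-h]_+\ge\sum_{i\in\mathbb S}(\xi_i-h)
=\sum_{i\in\mathbb S}(y_i-h)-b\langle\bs w,\bD\bs1_{\mathbb S}\rangle
\ge\sum_{i\in\mathbb S}(y_i-h)-b\|\bD\bs1_{\mathbb S}\|_1 .
\]
Both inequalities are equalities for $\mathbb S=\{i:\xi_i>h\}$.
\end{proof}

Fix $b\ge0$. For a length $\ell$ and boundary values $u,v\in[-1,1]$, define
\[
\bs\xi^{u,v}=\mathcal T_b(\bg+bu\bs e_1+bv\bs e_\ell)\in\R^\ell,\quad
F_\ell^{u,v}(h)=\E\sum_{i=1}^\ell[\xi^{u,v}_i-h]_+,\quad
R_\ell^{u,v}(a)=\E\|\mathcal S_a(\bs\xi^{u,v})\|_2^2 .
\]
Superscripts $\pm$ stand for $\pm1$, and we write $\omega(h)=\omega(h,b)$.

\begin{lemma}\label{lem:block}
For all $a,b\ge0$, $\ell\ge1$ and $u,v\in[-1,1]$,
\begin{equation}\label{eq:block}
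\ell\rho(a,b)\le R_\ell^{u,v}(a)\le\ell\rho(a,b)+V(a,b).
\end{equation}
Moreover, $\rho(a,b)\le\E[\mathcal S_a(Z)^2]\le1$ and $0\le V\le U$.
\end{lemma}

\begin{proof}
\emph{Step 1: a recursion.} For $c\in\{0,1\}$, let $W_i^c$ be the maximum of
\[
\sum_{j\le i}z_j(g_j-h)+buz_1-b\sum_{j<i}|z_{j+1}-z_j|
\]
over $\bs z\in\{0,1\}^i$ with $z_i=c$. Then $W_1^0=0$, $W_1^1=g_1-h+bu$, and
\[
W_{i+1}^0=\max\{W_i^0,W_i^1-b\},\qquad W_{i+1}^1=g_{i+1}-h+\max\{W_i^0-b,W_i^1\}.
\]
Hence $Y_i=W_i^1-W_i^0$ follows \eqref{eq:chain} with $X_0=bu$, and $W_{i+1}^0=W_i^0+[Y_i-b]_+$. By
Lemma \ref{lem:level}, $\sum_i[\xi_i^{u,v}-h]_+=\max\{W_\ell^0,W_\ell^1+bv\}$. Therefore
\begin{equation}\label{eq:F}
F_\ell^{u,v}(h)=\sum_{i=1}^{\ell-1}\E[Y_i-b]_++\E[Y_\ell+bv]_+ .
\end{equation}
The function $x\mapsto\E[x+Z-h-b]_+$ is bounded on $[-b,b]$, and the last term in \eqref{eq:F} is bounded in $\ell$.
Convergence of the chain thus gives
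\begin{equation}\label{eq:Flim}
\lim_{\ell\to\infty}F_\ell^{u,v}(h)/\ell=\omega(h).
\end{equation}

\emph{Step 2: equal boundary values.} The recursion \eqref{eq:chain} is monotone in $X_0$. So the chain started at
$-b$ stays below a stationary chain driven by the same $g_i$. For $u=v=-1$, every term in \eqref{eq:F} is
therefore at most $\omega(h)$, and the first term is $F_1^{-,-}(h)$. For all $h\in\R$, we obtain
\begin{equation}\label{eq:Fmm}
F_\ell^{-,-}(h)\le F_1^{-,-}(h)+(\ell-1)\omega(h)\le\ell\omega(h).
\end{equation}
The vector $-\bs\xi^{u,v}$ has the law of $\bs\xi^{-u,-v}$, and $\E\sum_i\xi_i^{+,+}=2b$. Hence
\[
F_\ell^{+,+}(h)=F_\ell^{-,-}(-h)+2b-\ell h .
\]
By \eqref{eq:Flim}, this implies $\omega(h)=\omega(-h)-h$. Applying \eqref{eq:Fmm} at $-h$ now gives
\begin{equation}\label{eq:Fpp}
F_\ell^{+,+}(h)\le F_1^{+,+}(h)+(\ell-1)\omega(h).
\end{equation}

\emph{Step 3: general boundary values.} Put $G_\ell^{u,v}=F_\ell^{u,v}+F_\ell^{-u,-v}$. By Lemma \ref{lem:level}, this
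is an even convex function of $(u,v)\in[-1,1]^2$. It is thus smallest at the origin and largest at a corner. The
function $y\mapsto[y+b]_+-[y-b]_+$ is nondecreasing, and $Y_\ell$ is nondecreasing in $u$. So \eqref{eq:F} gives
$F_\ell^{+,+}-F_\ell^{+,-}\ge F_\ell^{-,+}-F_\ell^{-,-}$, that is, $G_\ell^{+,+}\ge G_\ell^{+,-}$.

Dropping terms of $\|\bD\bs1_{\mathbb S}\|_1$ can only increase the maximum in Lemma \ref{lem:level}. Hence
$F_{j\ell}^{0,0}\le jF_\ell^{0,0}$ for every $j$, and \eqref{eq:Flim} gives $F_\ell^{0,0}(h)\ge\ell\omega(h)$. Together
with \eqref{eq:Fmm} and \eqref{eq:Fpp}, these facts yield
\begin{equation}\label{eq:G}
2\ell\omega(h)\le G_\ell^{u,v}(h)\le G_1^{+,+}(h)+2(\ell-1)\omega(h).
\end{equation}

\emph{Step 4: integration.} Since $\mathcal S_a(y)^2=2\int_a^\infty([y-h]_++[-y-h]_+)\,dh$, we have
$R_\ell^{u,v}(a)=2\int_a^\infty G_\ell^{u,v}(h)\,dh$. Also $R_1^{+,+}(a)=\zeta(a,b)$. Integrating \eqref{eq:G} proves
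$\rho(a,b)\le R_1^{0,0}(a)=\E[\mathcal S_a(Z)^2]$ and \eqref{eq:block}. Finally,
\[
V(a,b)=2\int_a^\infty\big(G_1^{+,+}(h)-2\omega(h)\big)\,dh
\]
has a nonnegative integrand by \eqref{eq:G}. Thus $0\le V(a,b)\le V(0,b)\le U$.
\end{proof}

The third lemma exchanges the infimum and the expectation in \eqref{eq:delta}. Estimates of this kind appear in
\cite{ALMT,FM,DHAL}. The following crude version is enough here.

\begin{lemma}\label{lem:exchange}
Let $\phi(\bg,t)\ge0$ be $1$-Lipschitz in $\bg$, and continuous and convex in $t\in[0,\infty)$, with
$\phi(\bg,t)\to\infty$ as $t\to\infty$. Then $\E\inf_t\phi(\bg,t)\ge\inf_t\E\phi(\bg,t)-13.5$.
\end{lemma}

\begin{proof}
The function $\bar\phi(t)=\E\phi(\bg,t)$ is continuous, convex and tends to infinity. Let $c=\bar\phi(t_0)$ be
its minimum, let $[t_-,t_+]=\{t\ge0:\bar\phi(t)\le c+5\}$, and let $t_1$ be the midpoint of this interval. By Gaussian
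concentration, with probability at least $1-8e^{-25/8}>1/2$, we have $|\phi-\bar\phi|<5/2$ at the four points
$t_0,t_1,t_-,t_+$.

On this event, $\phi(t_+)>\phi(t_0)$, and either $t_-=0$ or $\phi(t_-)>\phi(t_0)$. So $\phi$ attains its minimum in
$[t_-,t_+]$. For $t$ in this interval, convexity gives
\[
\phi(t)\ge2\phi(t_1)-\phi(2t_1-t)\ge2\phi(t_1)-\max\{\phi(t_-),\phi(t_+)\}\ge2(c-2.5)-(c+7.5).
\]
Hence a median of $\inf_t\phi$ is at least $c-12.5$. This infimum is $1$-Lipschitz in $\bg$, so its variance is at most
one, and its mean is within one of its median.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
\emph{Block decomposition.} The elements of $\mathbb B_{\bx}(a,b)$ are $a\bs z+b\bD^\top\bs w$. Here
$z_i=\sign x_i$ on the support of $\bx$, $w_i=\sign[\bD\bx]_i$ at the jumps, and all other entries range freely
over $[-1,1]$. Thus $\mathbb B_{\bx}(a,b)$ is a Cartesian product over the blocks of $\bx$.

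For a block $\{i,\dots,j\}$ of length $\ell$, put $\sigma=\sign x_i$, $u=\sign(x_{i-1}-x_i)$ and
$v=\sign(x_{j+1}-x_j)$, with $u=0$ if $i=1$ and $v=0$ if $j=n$. The corresponding factor is
\[
-bu\bs e_1-bv\bs e_\ell+b\bD^\top[-1,1]^{\ell-1}+
\begin{cases}a[-1,1]^\ell,&\sigma=0,\\ \{a\sigma\bs1\},&\sigma\ne0.\end{cases}
\]
By Moreau's decomposition, the distance from a vector to the subdifferential at $\bs0$ of a seminorm is the Euclidean norm
of its proximal image. We also use Lemma \ref{lem:prox}, the identity
$\mathcal T_b(\by-c\bs1)=\mathcal T_b(\by)-c\bs1$, and $\E\sum_i\xi_i^{u,v}=b(u+v)$. The block then contributes
\begin{equation}\label{eq:cost}
\begin{cases}
R_\ell^{u,v}(a),&\sigma=0,\\
\E\|\bs\xi^{u,v}-a\sigma\bs1\|_2^2=R_\ell^{u,v}(0)+a^2\ell-2ab\sigma(u+v),&\sigma\ne0,
\end{cases}
\end{equation}
to $\E\dist^2(\bg,\mathbb B_{\bx}(a,b))$. Define its \emph{surplus} by subtracting $\ell\rho(a,b)$ in the first
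case and $\ell[a^2+\rho(0,b)]$ in the second.

\emph{Upper bound.} By Lemma \ref{lem:block}, the surplus is at most $V$ for a zero block and at most $U$ for a
nonzero block. Since $0\le V\le U$, the total surplus of any $\bx\in\mathbb X$ is at most $\Sigma:=pU+qV$. Since
$\rho(a,b)\le a^2+\rho(0,b)$ and $\|\bx\|_0\le s$, the subtracted terms sum to at most
$s[a^2+\rho(0,b)]+(n-s)\rho(a,b)$. By \eqref{eq:J2}, $\E\dist^2(\bg,\mathbb B_{\bx}(a,b))\le J(a,b)$, and \eqref{eq:upper}
follows from \eqref{eq:delta}.

\emph{The signal $\bx^\sharp$.} Let $k\ge3$. In a nonconstant signal with values in $\{0,\pm1\}$, every nonzero block has
$u,v\in\{0,-\sigma\}$. By \eqref{eq:block} and \eqref{eq:cost}, every block of such a signal has nonnegative surplus.
For singletons, \eqref{eq:cost} gives the following values.
\begin{itemize}
\item A nonzero singleton in $\{2,\dots,n-1\}$ has surplus $U$.
\item A nonzero singleton at position $1$ has surplus $1-\rho(0,b)+2ab+b^2\ge U/4$.
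\item A zero singleton between two equal nonzero entries has surplus $V$.
\end{itemize}
We distinguish four cases.
\begin{itemize}
\item[(i)] If $s=n$, take $k$ blocks with alternating values $\pm1$, the first $k-1$ of which are singletons. The total surplus
is at least $(k-\frac74)U$, and $\Sigma=kU$.
\item[(ii)] If $k\le s<n$, fill the first $s$ positions with $k-1$ blocks of alternating values $\pm1$, the first $k-2$
of which are singletons. Then append zeros. The total surplus is at least $(k-\frac{11}4)U$, and $\Sigma=kU$.
\item[(iii)] If $s<k\le2s$, place $s$ nonzero singletons, starting at position $1$. Among their $s-1$ consecutive pairs,
let $q-1$ have equal signs and be separated by one zero. Let the other pairs be adjacent with opposite signs. Then append
$n-k+1\ge1$ zeros. The total surplus is at least $\Sigma-\frac34U-V$. Since $\Sigma\ge kV$ and $\Sigma\ge kU/2$, this is at
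least $(1-\frac5{2k})\Sigma$.
\item[(iv)] If $k=2s+1$, put ones at positions $2,4,\dots,2s$ and zeros elsewhere. The total surplus is at least
$\Sigma-2V\ge(1-\frac2k)\Sigma$.
\end{itemize}
In each case, $\bx^\sharp$ has exactly $s$ nonzero entries and $k$ blocks, and its total surplus is at least
$\eta_k\Sigma$. Writing $\phi(\bg,a,b)=\dist(\bg,\mathbb B_{\bx^\sharp}(a,b))$, we conclude that
$\E\phi^2\ge\eta_kJ(a,b)$. As $\phi$ is $1$-Lipschitz in $\bg$, its variance is at most one. Hence
\begin{equation}\label{eq:sharp}
\E\phi(\bg,a,b)\ge\sqrt{\eta_kJ(a,b)}-1\qquad\text{for all }a,b\ge0 .
\end{equation}

\emph{Lower bound.} The two subdifferentials are compact and convex, so $\phi$ is Lipschitz and jointly convex in
$(a,b)$. Every $\bs z\in\mathbb B_{\bx^\sharp}(a,b)$ satisfies
$\langle\bs z,\bx^\sharp\rangle=a\|\bx^\sharp\|_1+b\|\bx^\sharp\|_{\TV}$, so $\phi\to\infty$ as $a+b\to\infty$. By
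\eqref{eq:delta}, Jensen's inequality, Lemma \ref{lem:exchange} and \eqref{eq:sharp},
\[
\sqrt{\delta(\mathcal D(g,\bx^\sharp))}\ge\E\inf_{t\ge0}\phi(\bg,t\lambda_1,t\lambda_2)\ge\sqrt{\eta_k\Psi}-14.5 .
\]
This proves \eqref{eq:lower}. The last assertion follows because $\Psi\ge p\ge k/3$ by \eqref{eq:J}.\qed

\subsection{Proof of Theorem \ref{thm:order}}\label{pf:order}

We first compare $\rho$ with its Brownian analogue. We use $P(0)=\pi^2/6$ and
\begin{equation}\label{eq:P}
e^{-y}\le P(y)\le\frac{y+1}{e^y-1},\qquad P(y+z)\le e^{-z/2}P(y)\qquad(y,z\ge0).
\end{equation}
The first two bounds follow by integrating $e^{-v}\le v/(e^v-1)\le ve^{-v}/(1-e^{-y})$ over $v>y$. The third holds
because $e^{v/2}v/(e^v-1)=(v/2)/\sinh(v/2)$ is decreasing.

\begin{lemma}\label{lem:rho}
For $a,b\ge0$ and $d\ge a+2$,
\begin{equation}\label{eq:rho}
(1-e^{-2d})\,\frac{P(4a(b+d))}{4(b+d)^2}\le\rho(a,b)\le\frac{P(4ab)}{4b^2},
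\end{equation}
where the right side is $+\infty$ if $b=0$.
\end{lemma}

\begin{proof}
We claim that, for $h>0$,
\begin{equation}\label{eq:omega}
\frac h{\exp(4(b+1)h+h^2/2)-1}\le\omega(h,b)\le\frac h{e^{4bh}-1}.
\end{equation}
Let $X$ be stationary, $Y=X+Z-h$, $O_+=[Y-b]_+$ and $O_-=[-b-Y]_+$. The next state $X'=Y-O_++O_-$ has the law of
$X$. Hence $\E O_+=\omega$ and $\E O_-=\omega+h$. Since $\E e^{2h(Z-h)}=1$, we also have $\E e^{2hY}=\E e^{2hX'}$.
Taking expectations in the identity
\[
e^{2hY}-e^{2hX'}=e^{2bh}(e^{2hO_+}-1)-e^{-2bh}(1-e^{-2hO_-})
\]
gives
\begin{equation}\label{eq:balance}
e^{4bh}\,\E[e^{2hO_+}-1]=\E[1-e^{-2hO_-}].
\end{equation}
As $e^y-1\ge y\ge1-e^{-y}$, we get $e^{4bh}\omega\le\omega+h$. This is the upper bound in \eqref{eq:omega}.

For the lower bound, let $\Gamma(c)=\E[Z-c]_+$, and let $\nu_c$ be the law with density $y\varphi(y+c)/\Gamma(c)$ on
$(0,\infty)$. The ratio $d\nu_{c'}/d\nu_c$ is proportional to $e^{-(c'-c)y}$, so $\nu_c$ decreases stochastically in $c$. For
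$\psi\ge0$ with $\psi(0)=0$,
\[
\frac{\E\psi([Z-c]_+)}{\Gamma(c)}=\int\frac{\psi(y)}y\,d\nu_c(y).
\]
This ratio is therefore nonincreasing in $c$ for $\psi(y)=e^{2hy}-1$, and nondecreasing in $c$ for
$\psi(y)=1-e^{-2hy}$. Given $X$, we have $O_+=[Z-c]_+$ with $c=h+b-X\ge h$, and $O_-=[-Z-c]_+$ with
$c=b+X-h\ge-h$. Completing the square shows that
\[
\E[e^{2h[Z-h]_+}-1]=\E[1-e^{-2h[Z+h]_+}]=\Pr(|Z|<h).
\]
Consequently,
\[
\E[e^{2hO_+}-1]\le\frac{\omega\Pr(|Z|<h)}{\Gamma(h)},\qquad
\E[1-e^{-2hO_-}]\ge\frac{(\omega+h)\Pr(|Z|<h)}{\Gamma(-h)} .
\]
By \eqref{eq:balance}, $\omega+h\le\omega e^{4bh}\Gamma(-h)/\Gamma(h)$. Now $\Gamma(0)=1/\sqrt{2\pi}$, and $\nu_0$ has
mean $\sqrt{\pi/2}$. Using Jensen's inequality in the second estimate, we find
\begin{gather*}
\Gamma(-h)\le\Gamma(0)+h\le\Gamma(0)e^{\sqrt{2\pi}\,h},\\
\Gamma(h)=\Gamma(0)e^{-h^2/2}\int e^{-hy}\,d\nu_0(y)\ge\Gamma(0)e^{-h^2/2-\sqrt{\pi/2}\,h}.
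\end{gather*}
Since $\sqrt{2\pi}+\sqrt{\pi/2}<4$, the claim \eqref{eq:omega} follows.

Integrating the upper bound in \eqref{eq:omega} gives the upper bound in \eqref{eq:rho}. Put $b'=b+d$. For
$h\le a+1$, we have $4(b+1)h+h^2/2\le4b'h$, so
\[
\rho(a,b)\ge4\int_a^{a+1}\frac{h\,dh}{e^{4b'h}-1}=\frac{P(4ab')-P(4ab'+4b')}{4b'^2}.
\]
The last inequality in \eqref{eq:P} and $b'\ge d$ complete the proof.
\end{proof}

We also record that $2\E[Z-c]_+^2=2\int_0^\infty y^2\varphi(y+c)\,dy$. Restricting the integral to $[1,2]$, or using
$\varphi(y+c)\le e^{-c^2/2}\varphi(y)$, gives
\begin{equation}\label{eq:tail}
2\varphi(c+2)\le2\E[Z-c]_+^2=\E[\mathcal S_c(Z)^2]\le e^{-c^2/2}\qquad(c\ge0).
\end{equation}
Further, \eqref{eq:J2} and Lemma \ref{lem:block} give
\begin{equation}\label{eq:Jb}
n\rho(a,b)\le J(a,b)\le s[a^2+\rho(0,b)]+(n-s)\rho(a,b)+k(1+4ab+4b^2).
\end{equation}

\noindent\textbf{Proof of Theorem \ref{thm:order}.}
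Write $a=\theta t$ and $b=(1-\theta)t$, so that $\Psi=\inf_tJ(a,b)$ and $at=\theta t^2$. We first show that
\begin{equation}\label{eq:rhot}
(t+2)^{-2}e^{-8\theta t^2}\lesssim\rho(a,b)\le16\,t^{-2}e^{-\theta t^2/8}.
\end{equation}
For the lower bound, take $d=a+2$ in \eqref{eq:rho}, and use $P(y)\ge e^{-y}$ and $8a\le4+4a^2\le4+4at$. For the upper
bound, if $b\ge t/2$, then \eqref{eq:rho} and \eqref{eq:P} give $\rho\le P(0)t^{-2}e^{-at}$. If $a\ge t/2$, then Lemma
\ref{lem:block} and \eqref{eq:tail} give $\rho\le e^{-a^2/2}\le e^{-t^2/16}e^{-at/8}$. Both imply the upper bound in \eqref{eq:rhot}.

By \eqref{eq:block}, $\rho(a,b)=\lim_\ell R_\ell^{0,0}(a)/\ell$. Since $\xi^2\le2a^2+2\mathcal S_a(\xi)^2$ for real $\xi$, we obtain
$\rho(0,b)\le2a^2+2\rho(a,b)$. Also, \eqref{eq:J} gives $J\ge sa^2$ and $J\ge pt^2\ge kt^2/3$. Combining these
facts with \eqref{eq:Jb} yields
\begin{equation}\label{eq:Jt}
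\max\{Nt^2/4,\ n\rho(a,b)\}\le J(a,b)\le k+4Nt^2+3n\rho(a,b).
\end{equation}

Let $y=\theta^{-1}\log(1+\theta\sqrt{n/N})$, with $y=\sqrt{n/N}$ if $\theta=0$. By concavity of the logarithm and
$N\le2n$, we have $y\ge\log(1+\sqrt{n/N})>1/2$. The inequalities $ze^{z/2}\le e^z-1\le ze^z$ at $z=\theta y$ give
\begin{equation}\label{eq:y}
Ny^2e^{\theta y}\le n\le Ny^2e^{2\theta y},
\end{equation}
which is also true for $\theta=0$. Taking $t^2=16y$ in \eqref{eq:rhot} and \eqref{eq:Jt}, we obtain
\[
\Psi\le k+64Ny+3ny^{-1}e^{-2\theta y}\le69Ny .
\]
Conversely, if $t^2\ge y/8$, then $J\ge Ny/32$. If $t^2<y/8$, then $(t+2)^2\lesssim y$, and
\eqref{eq:rhot}--\eqref{eq:y} give $J\gtrsim ny^{-1}e^{-\theta y}\ge Ny$. Thus $\Psi\asymp Ny$.

The cone $\mathcal D(g,\bx^\sharp)$ contains the ray through $-\bx^\sharp$, so its statistical dimension $\delta$ is at
least $1/2$. Since $\eta_k\ge1/12$, \eqref{eq:lower} gives $\sqrt{\Psi/12}\le(1+15\sqrt2)\sqrt\delta$. With
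\eqref{eq:upper}, this proves \eqref{eq:order}.

Finally, put $z=\theta\sqrt{s/N}\le1$. For $\theta>0$, concavity gives
\[
Ny=\frac N\theta\log\big(1+z\sqrt{n/s}\big)\ge\sqrt{sN}\log\big(1+\sqrt{n/s}\big)\gtrsim\sqrt{sk}\log(en/s),
\]
and the case $\theta=0$ follows by continuity. At $\theta=\min\{1,\sqrt{k/s}\}$, we have $N\asymp k$ and
$\theta\asymp\sqrt{k/s}$, so this order is attained. This proves \eqref{eq:optorder}.\qed

\subsection{Proof of Theorem \ref{thm:rec}}\label{pf:rec}

\textbf{Parts (a) and (b).} The error $\hat\bx-\bx^*$ lies in $\mathcal D(g,\bx^*)$ and satisfies
$\|\bA(\hat\bx-\bx^*)\|_2\le2\epsilon$. So (a) follows from Lemma \ref{lem:cone}(a) and \eqref{eq:upper}.

The descent cone depends only on $\sign\bx^*$ and $\sign\bD\bx^*$. Choosing the jump positions, the jump signs and the
block signs shows that the number of distinct cones is at most
\[
\sum_{j=0}^{k-1}\binom{n-1}j2^j3^{j+1}\le(6en/k)^k .
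\]
Apply Lemma \ref{lem:cone}(a) to each cone, with $t$ replaced by $t+\sqrt{2k\log(6en/k)}$. A union bound gives (b).

\medskip\noindent\textbf{Parts (c) and (d).} Suppose that a closed convex cone $\mathbb K$ has statistical dimension $\delta$, and that
$\sqrt m\le\sqrt\delta-t$. Then $\gamma=\delta-m$ lies in $[t\sqrt\delta,\delta]$. By Lemma \ref{lem:cone}(b),
$\mathbb K\cap\ker\bA\ne\{\bs0\}$ with probability at least $1-4e^{-t^2/16}$. For $\mathbb K=\mathcal D(g,\bx^\sharp)$, this and
\eqref{eq:lower} give (c).

For (d), take $\mathbb K=\mathcal D(\|\cdot\|_1,\bx^\sharp)\cap\mathcal D(\|\cdot\|_{\TV},\bx^\sharp)$; such intersections are
used in \cite{KSJ,ZLL}. Both cones are polyhedral, so $\mathbb K^\circ=\bigcup_{a,b\ge0}\mathbb B_{\bx^\sharp}(a,b)$. Let $\phi$ be as in
\eqref{eq:sharp}. The function $\inf_b\phi(\bg,a,b)$ is $1$-Lipschitz in $\bg$. It is Lipschitz and convex in $a$, and tends to
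infinity with $a$. Applying Lemma \ref{lem:exchange} first in $a$ and then in $b$, we obtain
\[
\sqrt{\delta(\mathbb K)}\ge\E\inf_a\inf_b\phi\ge\inf_a\inf_b\E\phi-27\ge\sqrt{\eta_k\Psi_*}-28 .
\]
With the stated probability, there is thus a nonzero $\bs u\in\mathbb K\cap\ker\bA$. Take $\bx'=\bx^\sharp+c\bs u$ with
$c>0$ small enough.\qed

\subsection{Proof of Theorem \ref{thm:tuned} and Corollary \ref{cor:threshold}}\label{pf:tuned}

The function $H(y)=sy^2+4sP(0)+4(n-s)P(y)$ has derivative $2y[s-2(n-s)/(e^y-1)]$. Hence
\begin{equation}\label{eq:H}
\min_{y\ge0}H(y)=H(L)=M .
\end{equation}

\noindent\textbf{Upper bound.} For $b>0$, \eqref{eq:Jb} and \eqref{eq:rho} give
\[
J(a,b)\le\frac{H(4ab)}{16b^2}+4kb^2+k(1+4ab).
\]
Choose $b^2=\frac18\sqrt{M/k}$ and $a=L/(4b)$. Then $a/b$ is the ratio \eqref{eq:weights}, and the right side equals
$\sqrt{kM}+k(L+1)$. Since $e^L-1=2(n-s)/s$, \eqref{eq:P} gives $4(n-s)P(L)\le2s(L+1)$; this is trivial for $s=n$. Thus
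\begin{equation}\label{eq:M}
s(L^2+6)\le M\le s\big(L^2+2L+2+\tfrac{2\pi^2}3\big)\le s(L+3)^2 .
\end{equation}
This proves \eqref{eq:explicit}. It also shows that $k(L+1)/\sqrt{kM}\lesssim\sqrt{k/s}$.

\medskip\noindent\textbf{Lower bound.} Let $k\le s$, so that $p=k$. Fix $a,b\ge0$, and put $d_0=2(s/k)^{1/8}\ge2$,
$d=a+d_0$ and $c=1-e^{-2d_0}$. Apply the lower bound in \eqref{eq:rho}, with this $d$, to both $\rho(a,b)$ and $\rho(0,b)$.
Using \eqref{eq:J2}, $U\ge4b^2$ and \eqref{eq:H}, we get
\[
J(a,b)\ge4kb^2+\frac{c\,H(4a(b+d))}{16(b+d)^2}\ge4kb^2+\frac{cM}{16(b+d)^2}.
\]
The triangle inequality in $\R^2$ and the arithmetic-geometric mean inequality then give
\[
\sqrt{J(a,b)}+2\sqrt k\,d\ge\Big(4k(b+d)^2+\frac{cM}{16(b+d)^2}\Big)^{1/2}\ge(ckM)^{1/4}.
\]
Now $a\le\sqrt{J(a,b)/s}$. Taking the infimum over $a$ and $b$ yields
\[
\big(1+2\sqrt{k/s}\big)\sqrt{\Psi_*}\ge(ckM)^{1/4}-2\sqrt k\,d_0\ge\big(c^{1/4}-4(k/s)^{1/8}\big)(kM)^{1/4},
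\]
where the last step uses $M\ge s$. As $k/s\to0$, we have $c\to1$, and so $\Psi_*\ge(1-o(1))\sqrt{kM}$ uniformly in $n$. This
proves Theorem \ref{thm:tuned}.

\medskip\noindent\textbf{The corollary.} Since $\log(n/s)\le L$, \eqref{eq:M} gives
\[
k\log(6en/k)\le kL+k\log(6es/k)=o(\sqrt{kM}).
\]
Also $\eta_k\to1$ and $kM\to\infty$. Apply Theorem \ref{thm:rec}(b) and (d) with $t=(kM)^{1/8}$. If $s/n\to0$, then
$L\sim\log(n/s)$, and $M\sim sL^2$ by \eqref{eq:M}. This gives the last assertion.\qed

\subsection{Proof of Theorem \ref{thm:sparse}}\label{pf:sparse}

We first show that $\rho$ decays with exponent $\mu^2/2$. Minimizing $J$ then reduces to minimizing $Q$ subject to
$\mu\ge1$.

\begin{lemma}\label{lem:series}
For $a,b\ge0$ and every integer $j\ge1$,
\[
\frac2j\,\varphi\big(\mu_j(a,b)+2\big)\le\rho(a,b)\le\sum_{i\ge1}e^{-\mu_i(a,b)^2/2}.
\]
\end{lemma}

\begin{proof}
For $u=v=-1$, the objective in Lemma \ref{lem:level} is the sum of $\sum_{i\in\mathbb I}(g_i-h)-2b$ over the maximal
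intervals $\mathbb I$ of $\mathbb S$. Put $\gamma_j(h)=\E[\sqrt jZ-jh-2b]_+$. Testing $\mathbb S=\emptyset$ and
$\mathbb S=[j]$ gives $F_j^{-,-}\ge\gamma_j$. Summing positive parts over all intervals gives
$F_\ell^{-,-}\le\ell\sum_i\gamma_i$. By \eqref{eq:Fmm} and \eqref{eq:Flim}, we get $\gamma_j/j\le\omega\le\sum_i\gamma_i$. Since
$4\int_a^\infty\gamma_j(h)\,dh=2\E[Z-\mu_j(a,b)]_+^2$, the lemma follows from \eqref{eq:tail}.
\end{proof}

\noindent\textbf{Bounds on $\kappa$.} Let $y=r^{-1/2}\ge1$. Expanding the squares gives
\[
\alpha^2+4r\beta(\alpha+\beta)=r\Big[\frac{y+1}{2y}(y\alpha+2\beta)^2+\frac{y-1}{2y}(y\alpha-2\beta)^2\Big].
\]
The choice $y\alpha=2\beta=\sqrt y/2$ satisfies $\mu\ge1$ and has value $(\sqrt r+r)/2$. Conversely, let
$\mu(\alpha,\beta)\ge1$ and $j=\lfloor y\rfloor$. Interpolating the constraints at $j$ and $j+1$ gives
\[
(y\alpha+2\beta)^2\ge\Big(\frac{y+\sqrt{j(j+1)}}{\sqrt j+\sqrt{j+1}}\Big)^2\ge c_jy,\qquad
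c_j=\frac{4\sqrt{j(j+1)}}{(\sqrt j+\sqrt{j+1})^2}=1-(\sqrt{j+1}-\sqrt j)^4 .
\]
Hence $2\kappa(r)\ge c_j(\sqrt r+r)$, and $c_j\ge c_1>0.97$. If $y=j$, then $c_j$ can be replaced by one. As $c_j\to1$, we
also have $2\kappa(r)\sim\sqrt r$ for $r\to0$. Finally, $\kappa$ is continuous on $(0,1]$, because
$\kappa(r)\le\kappa(r')\le(r'/r)\kappa(r)$ for $r\le r'$.

\medskip\noindent\textbf{Two estimates.} We have $[2b-a]_+^2\le\zeta(a,b)\le1+[2b-a]_+^2$. The first bound is Jensen's
inequality, and the second follows from $|\mathcal S_a(Z+2b)|\le|Z+[2b-a]_+|$. Since $s+q\le3s$, \eqref{eq:J} and \eqref{eq:Jb} give
\begin{equation}\label{eq:JQ}
\max\{Q(a,b),\ n\rho(a,b)\}\le J(a,b)\le Q(a,b)+3s+n\rho(a,b).
\end{equation}
Consider any sequence of triples $(n,s,k)$ with $T:=\sqrt{2\log(n/s)}\to\infty$. Fix $\alpha,\beta\ge0$ with
$\mu(\alpha,\beta)\ge1$, which forces $\alpha>0$. For $T\ge1$, Lemma \ref{lem:series} gives
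\[
n\rho(T\alpha,T\beta)\le ne^{-T^2/2}\sum_{i\ge1}e^{-(\mu_i(\alpha,\beta)^2-1)/2}=O_{\alpha,\beta}(s).
\]
The series converges because $\mu_i^2\ge i\alpha^2$. Therefore
\begin{equation}\label{eq:A}
J(T\alpha,T\beta)\le T^2Q(\alpha,\beta)+O_{\alpha,\beta}(s).
\end{equation}
In the other direction, suppose that $(a,b)$ varies along the sequence with $J(a,b)=O(sT^2)$. By \eqref{eq:JQ},
$\rho(a,b)=O(T^2e^{-T^2/2})$. Lemma \ref{lem:series} then implies
\begin{equation}\label{eq:B}
\liminf\ \mu_j(a,b)/T\ge1\qquad\text{for every fixed }j .
\end{equation}

\noindent\textbf{Part (a).} Scale the parameters so that $\mu(\lambda_1,\lambda_2)=1$. Note that
$s\lambda_1^2\le Q(\lambda_1,\lambda_2)=O(s)$. The upper bound follows from \eqref{eq:A}. For the lower bound, choose $t$ with
$J(t\lambda_1,t\lambda_2)\le\Psi+1$. Since $\lambda_1>0$, some $j$ satisfies $\mu_j(\lambda_1,\lambda_2)=1$. By \eqref{eq:B},
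$t\ge(1-o(1))T$. Hence \eqref{eq:JQ} gives $\Psi+1\ge(1-o(1))T^2Q(\lambda_1,\lambda_2)$.

\medskip\noindent\textbf{Part (b).} By passing to subsequences, we may assume that $p/s\to r\in[0,1]$. If $r=0$, then
$p=k$ eventually. Theorem \ref{thm:tuned} and \eqref{eq:M} give $\Psi_*\sim\sqrt{sk}\log(n/s)$, which is the claim because
$2\kappa(k/s)\sim\sqrt{k/s}$.

Let $r>0$. By continuity of $\kappa$, it suffices to show that $\Psi_*/(sT^2)\to\kappa(r)$. If $r<1$, then $q=0$
eventually, and $Q(\alpha,\beta)/s\to\alpha^2+4r\beta(\alpha+\beta)$. If $r=1$, then $\mu(1,0)=1$ and
$Q(1,0)/s=1=\kappa(1)$. In both cases, \eqref{eq:A} gives $\limsup\Psi_*/(sT^2)\le\kappa(r)$.

Now choose $(a,b)$ with $J(a,b)\le\Psi_*+1$. As $J\ge p(a+2b)^2$ and $r>0$, the points $(a,b)/T$ are bounded. By
\eqref{eq:B}, each of their limit points $(\alpha,\beta)$ satisfies $\mu(\alpha,\beta)\ge1$. Since
\[
J(a,b)/s\ge Q(a,b)/s\ge a^2+4(p/s)\,b(a+b),
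\]
we conclude that $\liminf\Psi_*/(sT^2)\ge\kappa(r)$.\qed

\section{Conclusion and discussions}\label{sec:con}

We have determined the worst-case Gaussian sampling number of the $\ell^1$-TV model as a function of the two sparsity levels and
the two parameters. With optimal parameters, it is governed by the geometric mean of $s_r$ and $s_g$. Three questions lie
outside these results.

\textbf{Individual signals.} The signal $\bx^\sharp$ has clustered jumps, and signals with separated jumps can be much
easier \cite{GMS}. Formula \eqref{eq:cost} holds for every signal, but we have not evaluated it sharply for general block
lengths. For bounded $s_g\ge2$, our lower bound gives the correct order but not the leading constant.

\textbf{Uniform recovery.} We obtain the order of the uniform sampling number for all parameters, and its optimally tuned
constant when $1\ll s_g\ll s_r$. When $s_g$ is comparable to $s_r$, the union bound in Theorem \ref{thm:rec}(b) contributes
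at leading order, and we do not determine the constant.

\textbf{Images.} The recursion \eqref{eq:chain} uses the linear ordering of the coordinates. A sharp theory for sparse and
piecewise constant images would need a substitute for Lemma \ref{lem:block}.

\end{document}
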